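# Trajectories of prescribed length for a spatial Dubins vehicle: two curvature discontinuities suffice beyond four turn radii

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study how many circular arcs or line segments are needed to join two oriented points of $\mathbb R^n$, $n\ge3$, by a trajectory of prescribed length and turn radius at least $r_{\min}$. If the points are at least $4r_{\min}$ apart, three arcs attain every reachable length, whatever the headings. The constant $4$ is sharp: at every smaller positive distance, there are headings and a reachable length that no finite number of arcs attains. At any distance, three arcs attain every length that exceeds the distance by at least $4\pi r_{\min}$. Finally, for every $N\ge3$, all reachable lengths between all oriented points are attained exactly by $N$ arcs once the curvature bound is relaxed by a factor $1+C/N^2$. Here $C$ is an absolute constant, and the order $N^{-2}$ is optimal.

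**Keywords:** spatial Dubins vehicle, curvature-bounded trajectories, elongation strategies, arc splines

## 1. Introduction

A vehicle moving at constant speed can meet an arrival time only by choosing the length of its trajectory. Rendezvous, formation flight and impact-time guidance therefore call for curvature-bounded trajectories of a given length between two oriented points. Circular arcs are convenient because each needs only one constant steering command. The command jumps at every changeover between arcs, so one wants few arcs.

In the plane, the shortest trajectory is of the form Circle-Straight Line-Circle ($CSC$) or Circle-Circle-Circle ($CCC$) [1]. The authors in [2] determine the set of reachable lengths. Rao and Tripathy [3] show that three arcs of suitable radii attain all these lengths, so two changeover points always suffice. Length-preserving approximation of planar curves by arcs is studied in [4].

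Aerial and underwater vehicles move in space, where less is known. Sussmann [5] shows that a shortest trajectory in $\mathbb R^3$ is $CSC$, $CCC$ or a helicoidal arc, and that the last case occurs. Moser [6] classifies the curves of given length in $\mathbb R^n$ that minimise the maximum curvature. The authors in [7] list the types of trajectories that reach the boundary of the fixed-time reachable set. Spatial $CSC$ trajectories are computed in [8, 9]. These works concern extremal trajectories, and do not say how many arcs a prescribed length requires. The construction of [3] does not carry over either. It fixes the two terminal circles and moves a third circle tangent to both, and two circles in general position in space admit no such family.

In this work, we answer the spatial question for all $n\ge3$, counting line segments as arcs. The contributions are the following.

- *Two changeover points beyond four turn radii:* If the endpoints are at least $4r_{\min}$ apart, three arcs attain every length from the minimum upwards (Theorem 1). Two arcs do not suffice in general (Remark 1).
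- *Long trajectories:* At any distance, three arcs attain every length that exceeds the distance by at least $4\pi r_{\min}$ (Theorem 2).
- *Sharpness of the threshold:* At every distance in $(0,4r_{\min})$, there are headings and a reachable length that no finite number of arcs attains (Theorem 3). The phenomenon is Sussmann's, and we show that it persists up to the threshold. Hence the worst-case number of changeover points falls from infinity to exactly two at distance $4r_{\min}$.
- *Optimal trade-off:* With $N\ge3$ arcs, all reachable end conditions and lengths can be met exactly at a relative curvature excess $O(N^{-2})$. This order cannot be improved (Theorem 4).

Section 2 collects preliminary results and Section 3 states the problem. Section 4 constructs the trajectory from which the elongation starts, and Section 5 elongates it. Section 6 treats nearby endpoints. Section 7 gives an example and Section 8 concludes.

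## 2. Preliminaries and Notations

We scale lengths so that $r_{\min}=1$. An oriented point consists of a point of $\mathbb R^n$ and a unit vector, its heading. Its *axis* is the line through the point along the heading. We write $f(\alpha)=\alpha-\sin\alpha$.

**Definition 1.** A *trajectory* from $A=(\mathbf a,u)$ to $B=(\mathbf b,v)$ is a unit-speed curve $\Lambda:[0,L]\to\mathbb R^n$ from $\mathbf a$ to $\mathbf b$ whose tangent $T=\Lambda'$ is Lipschitz, with $T(0)=u$ and $T(L)=v$. Its *data* are $(x,u,v,L)$, where $x=\mathbf b-\mathbf a=\int_0^LT$. We put $\kappa(\Lambda)=\operatorname{ess\,sup}|T'|$. A trajectory is *feasible* if $\kappa(\Lambda)\le1$, and data are *reachable* if some feasible trajectory has them. The least reachable length from $A$ to $B$ is denoted by $l_m$.

**Definition 2.** An *arc* is a line segment or a circular arc of angle at most $2\pi$, possibly of zero length. An *$N$-arc trajectory* is a trajectory made of $N$ arcs. It has at most $N-1$ changeover points.

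An arc of radius $r$ with end headings $p,q$ has a chord $z$ satisfying
$$|z|=r|p-q|,\qquad z\parallel p+q\ \text{ if }q\ne-p,\qquad z\perp p\ \text{ if }q=-p.\tag{1}$$
If $z\neq0$ and $h=\angle(p,z)<\pi$, the arc has length $|z|h/\sin h$ and curvature $2\sin h/|z|$.

**Lemma 1.** *A sequence of trajectories with bounded initial points, lengths and $\kappa$ has a subsequence converging in $C^1$, after linear reparametrisation. The data converge, $\kappa$ is lower semicontinuous, and a limit of $N$-arc trajectories is an $N$-arc trajectory.*

*Proof.* Apply the Arzelà–Ascoli theorem. For $N$-arc trajectories, also let the length and initial curvature vector of each arc converge. ∎

In particular, among the trajectories with given data there is one minimising $\kappa$. We call it a *minimax trajectory*. We use three known results.

**Lemma 2** ([10])**.** *In the plane, let $y$ lie outside both unit discs tangent to $A$. A shortest feasible trajectory from $A$ to $y$, with free final heading, is a unit arc turning towards the side of the axis containing $y$, followed by a segment. If $y$ is on the axis, either side may be used.*

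**Lemma 3** ([3])**.** *In the plane, the data of any feasible piecewise $C^2$ trajectory are attained by a feasible trajectory with three pieces of constant curvature.*

For $A=B$, Lemma 3 holds with a single circle. The lemma is needed only in Theorem 4.

**Lemma 4** ([6, Theorem 4 and Proposition 5])**.** *A shortest feasible trajectory is a minimax trajectory. A minimax trajectory with $k=\kappa(\Lambda)>0$ is of at least one of the following types.*

*(I) There is a line $\mathcal L$ such that $\Lambda$ lies off $\mathcal L$ on finitely many parameter intervals. On each of them it follows a circle of radius $1/k$ coplanar with $\mathcal L$.*

*(II) $\Lambda$ lies in a three-dimensional affine subspace, $T'$ is Lipschitz with $|T'|\equiv k$, and there are a unit vector $\lambda$ and a function $g>0$ with*
$$g'=\lambda\cdot T',\qquad g\,(T''+k^2T)=k^2\big(\lambda-(\lambda\cdot T)T\big)-(\lambda\cdot T')T'.\tag{2}$$

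Since (2) is an analytic differential equation, trajectories of type II are real analytic.

**Lemma 5.** *A non-planar trajectory of type I consists of an arc, then segments of $\mathcal L$ traversed in one direction and full circles tangent to $\mathcal L$, and then another arc.*

*Proof.* Along a circle coplanar with $\mathcal L$, the component of $T$ along $\mathcal L$ is the same at consecutive contacts with $\mathcal L$. It is therefore the same at all contacts of $\Lambda$. If the contacts are transversal or absent, all the circles lie in one plane. Otherwise all contacts are tangential, which gives the stated form. ∎

## 3. Problem Statement

Let $n\ge3$. *Our objective is to attain given reachable data $(x,u,v,L)$ exactly, by a feasible trajectory with few arcs.* Where this is impossible, we ask how much extra curvature is needed. Accordingly, let $K_N$ be the infimum of all $K$ such that all reachable data in $\mathbb R^n$ are attained by $N$-arc trajectories with $\kappa\le K$.

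We call $(A,B)$ *skew* if $x,u,v$ are linearly independent. No planar trajectory joins a skew pair.

**Remark 1.** Two arcs are insufficient at every positive distance. Let $u=v=x/|x|$, and let $q$ be the heading at the changeover point of a feasible two-arc trajectory. By (1), the chords can add up to $x$ only if $q=u$. Each arc is then a segment or a full circle, so no length in $(|x|,|x|+2\pi)$ occurs.

## 4. Existence of a proper $CSC$ trajectory

In this section $|x|>4$. If $n=3$, we regard $\mathbb R^3$ as a subspace of $\mathbb R^4$. This only enlarges the class of competing trajectories, and the extra direction yields a sign condition needed later.

### 4.1 Shortest trajectories to a point

Starting at $A$, turn with radius $r$ through an angle $\alpha$ towards a unit vector $\nu\perp u$, and then go straight for a distance $d>0$. The final heading $w$, the endpoint $y$ and its offset $\rho$ from the axis are
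$$w=\cos\alpha\,u+\sin\alpha\,\nu,\qquad y=\mathbf a+r\sin\alpha\,u+r(1-\cos\alpha)\nu+dw,$$
$$\rho=r(1-\cos\alpha)+d\sin\alpha .$$
Put $e=\sin\alpha\,u-\cos\alpha\,\nu$. For fixed $r$, first variations satisfy
$$\delta y=(r\,\delta\alpha+\delta d)\,w-d\,\delta\alpha\,e+\rho\,\delta\nu,\qquad \delta w=-\delta\alpha\,e+\sin\alpha\,\delta\nu .$$
Hence, if $\rho>0$, the length $V_r=r\alpha+d$ is locally a smooth function of $(r,y)$, and
$$\nabla V_r=w,\qquad \nabla^2V_r\big|_{w^\perp}=\sigma I+\Big(\frac1d-\sigma\Big)ee^{\mathsf T},\qquad \sigma=\frac{\sin\alpha}{\rho}\le\frac1d.\tag{3}$$

For $|y-\mathbf a|>2$, let $V(y)$ be the length given by Lemma 2 in a plane containing $y$ and the axis of $A$. It depends only on $\xi=u\cdot(y-\mathbf a)$ and on the distance $\rho\ge0$ from the axis. Explicitly, $V=\alpha+d$ with
$$d=\sqrt{\xi^2+(\rho-1)^2-1},\qquad\alpha=\arg(\xi,\rho-1)+\arctan(1/d),$$
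where $\arg\in(-\pi/2,3\pi/2)$. Thus $V$ is smooth in $(\xi,\rho)$, with gradient $(\cos\alpha,\sin\alpha)$. For every choice of the plane we have
$$V(y')\le V(y)+w\cdot(y'-y)+o(|y'-y|).\tag{4}$$
Off the axis this follows from (3). On the axis it follows from $\sin\alpha\le0$ and $\rho(y')\ge\nu\cdot(y'-y)$.

**Lemma 6.** *If $|y-\mathbf a|>2$, every feasible trajectory from $A$ to $y$ has length at least $V(y)$.*

*Proof.* We use the range and look angle familiar from guidance. Before the first arrival at $y$, put $R=|y-\Lambda|$ and $\varphi=\angle(T,y-\Lambda)$. These functions are locally Lipschitz, and almost everywhere
$$R'=-\cos\varphi,\qquad|\varphi'-\sin\varphi/R|\le1.$$
Let $\psi'=-\sin\varphi/R$. The plane curve $-Re^{i\psi}$ has tangent $e^{i(\psi+\varphi)}$, so it is feasible. It has the same initial range and look angle as $\Lambda$, and it reaches its target at the same time. Lemma 2 now applies. ∎

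### 4.2 Proper $CSC$ trajectories

Consider a $CSC$ trajectory with radii $(r,1)$, angles $\alpha,\beta\in[0,2\pi]$, and a segment of length $d\ge0$ and direction $w$. There are unit vectors $e_1,e_3\perp w$ with
$$u=\cos\alpha\,w+\sin\alpha\,e_1,\qquad v=\cos\beta\,w+\sin\beta\,e_3,$$
$$x=(r\sin\alpha+d+\sin\beta)w+r(1-\cos\alpha)e_1+(1-\cos\beta)e_3 .$$
Expanding the determinant gives $u\wedge v\wedge x=\Delta\;w\wedge e_1\wedge e_3$, where
$$\Delta=r(1-\cos\alpha)\sin\beta+(1-\cos\beta)\sin\alpha+d\sin\alpha\sin\beta.\tag{5}$$
For a skew pair, therefore, $\Delta\ne0$, both angles lie in $(0,2\pi)$, and the trajectory lies in $\mathbf a+\operatorname{span}(x,u,v)$.

Split the segment at a point $y$ into lengths $d_1$ and $d_3$. The offsets of $y$ from the two axes are $\rho_1=r(1-\cos\alpha)+d_1\sin\alpha$ and $\rho_3=1-\cos\beta+d_3\sin\beta$. They satisfy
$$\rho_3\sin\alpha+\rho_1\sin\beta=\Delta.\tag{6}$$
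When both are positive, the corresponding numbers $\sigma$ in (3) add up to $\sigma_1+\sigma_3=\Delta/(\rho_1\rho_3)$.

**Definition 3.** A $CSC$ trajectory is *proper* if $\Delta>0$ and $\min(\alpha,\beta)<\pi$.

Let $W$ be the function $V$ formed for the oriented point $(\mathbf b,-v)$. Let $H$ be the perpendicular bisecting hyperplane of $\mathbf a$ and $\mathbf b$, and put
$$m(x,u,v)=\min_{y\in H}\big(V(y)+W(y)\big).$$
The minimum exists because $V+W$ is continuous and coercive on $H$. As $V$, $W$ and $H$ depend continuously on $(x,u,v)$, the function $m$ is upper semicontinuous.

**Lemma 7.** *Let $|x|>4$. Every feasible trajectory from $A$ to $B$ has length at least $m$. If $(A,B)$ is skew, there is a proper $CSC$ trajectory with radii $(1,1)$ and length $m$.*

*Proof.* Every trajectory crosses $H$. Apply Lemma 6 to the part before the crossing and to the reversal of the part after it. This gives the lower bound.

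Let $y$ attain the minimum. Choose any trajectories realising $V(y)$ and $W(y)$, with final headings $w_1,w_3$. By (4), $w_1+w_3$ is normal to $H$. The two segments start within distance $2$ of $\mathbf a$ and $\mathbf b$, respectively, and so on opposite sides of $H$. The normal components of the unit vectors $w_1,w_3$ thus have opposite signs, and $w_3=-w_1$. The two pieces join to form a $CSC$ trajectory of length $m$.

Now let $(A,B)$ be skew, so that $\alpha,\beta\in(0,2\pi)$. If $y$ were on the axis of $A$, then $\sin\alpha<0$, and a rotation of the first piece about that axis would change $w_1$. This is impossible, since $w_1=-w_3$ for every choice. The same holds at $B$, so $\rho_1,\rho_3>0$.

Take a unit vector orthogonal to $x,u,v$. It is tangent to $H$ and orthogonal to $w_1,e_1,e_3$. By (3), the second derivative of $V+W$ along it is $\sigma_1+\sigma_3$. Minimality gives $\Delta\ge0$, and hence $\Delta>0$. By (6), one of $\sin\alpha,\sin\beta$ is then positive. ∎

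## 5. Curvature-bounded three-arc trajectories of desired length

The elongation has two stages. First, the initial radius grows until the segment disappears. Then a new initial arc is inserted and lengthened. Both stages take place in a three-dimensional space, where we use cross products.

### 5.1 Variation of the initial radius

Increasing a radius is a known elongation device in the plane (see the discussion in [2, 3]). In space, one must exclude that the family of $CSC$ trajectories folds back as the radius grows. Properness does this.

**Lemma 8.** *Let $(A,B)$ be skew, $|x|>4$ and $L\ge m$. For some $r\ge1$, either a $CSC$ trajectory with radii $(r,1)$ has length $L$, or a two-arc trajectory with radii $(r,1)$ has length at most $L$.*

*Proof.* Let $S$ be the set of $r\ge1$ for which some proper $CSC$ trajectory with radii $(r,1)$ has length at most $L$. By Lemma 7, $1\in S$. The set $S$ is bounded, since otherwise Lemma 1 would give a segment followed by an arc, which is planar.

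The set $S$ is also closed. A limit trajectory has $\Delta\ge0$ and $\min(\alpha,\beta)\le\pi$, and skewness gives $\Delta>0$. If the smaller angle were $\pi$, then (5) would give $\Delta\le0$. So the limit is proper.

Take $r=\max S$ and a corresponding trajectory. Suppose that its length is less than $L$ and that $d>0$. Let $y$ be the midpoint of its segment. We claim that $\rho_1,\rho_3>0$. Say $\beta<\pi$, the other case being symmetric. Then $\rho_3>0$. If $\alpha\le\pi$, clearly $\rho_1>0$. If $\alpha>\pi$, then $\rho_1\sin\beta=\Delta-\rho_3\sin\alpha>0$.

The two halves of the trajectory therefore define smooth local length functions as in (3). Their sum has zero gradient at $y$, and its Hessian on $w^\perp$ is at least $(\sigma_1+\sigma_3)I>0$. By the implicit function theorem, its restriction to $y+w^\perp$ still has a nearby critical point when $r$ is slightly increased. At that point the two unit gradients have opposite components in $w^\perp$ and are close to $w$ and $-w$. They are therefore opposite, and we obtain a nearby $CSC$ trajectory. It is proper and shorter than $L$, which contradicts the choice of $r$. ∎

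### 5.2 Variation of the first changeover point

The following inequality will control the curvature of the middle arc.

**Lemma 9.** *Let a two-arc trajectory in $\mathbb R^3$, with both radii at most $1$, have end headings $p,v$ and displacement $z$. Then every unit vector $c$ satisfies*
$$|z-c\times(p-v)|\le4 .$$

*Proof.* Let $q$ be the heading at the changeover point and $z_1,z_2$ the chords. By (1), $z_1$ is orthogonal to $c\times(p+q)$. Hence
$$|z_1-c\times(p+q)|^2\le|p-q|^2+|p+q|^2=4 .$$
Likewise $|z_2+c\times(q+v)|\le2$. The sum of these two vectors is $z-c\times(p-v)$. ∎

We next construct two-arc trajectories by inversion, a standard tool for tangent circles. Put $\mathbf b=0$, and let $(P,p)$ be an oriented point with $|P|>2$. The map $y\mapsto y/|y|^2$ takes it to
$$P^*=P/|P|^2,\qquad p^*=p-2(p\cdot P)P/|P|^2 .$$
The unit arcs of angle less than $2\pi$ that end at $B$ become the rays of direction $-v$ on the cylinder $|y\times v|=1/2$. The point $P^*$ is inside this cylinder.

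Assume $p^*\ne\pm v$. By (1), the arcs from $(P^*,p^*)$ with final heading $-v$ end at the points $Q^*=P^*+t(p^*-v)$, with one arc for each $t\ne0$. The equation
$$|(P^*+tp^*)\times v|=1/2\tag{7}$$
has exactly one positive root $t_+$ and one negative root $t_-$. Both depend continuously on $(P,p)$.

Inverting back, each root gives an arc from $(P,p)$ to $Q=Q^*/|Q^*|^2$, followed tangentially by a unit arc to $B$. Note that $Q\ne P$, since $|Q|\le2$. The only exception occurs when $h=\angle(p,Q-P)$ equals $\pi$. The first piece then passes through infinity, and we assign it infinite length. By the formula $|Q-P|h/\sin h$, the total lengths $l_\pm(P,p)$ are continuous with values in $(0,\infty]$.

For a unit vector $c\perp u$, the unit circle leaving $A$ with binormal $c$ is given by
$$p(\theta)=\cos\theta\,u+\sin\theta\;c\times u,\qquad P(\theta)=\mathbf a+c\times\big(u-p(\theta)\big).$$
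Along this circle, the vector in Lemma 9 is constant:
$$\mathbf b-P(\theta)-c\times\big(p(\theta)-v\big)=x-c\times(u-v).\tag{8}$$

Call a skew pair with $|x|>4$ *generic* if, for some unit $c\perp u$, we have $p(\theta)^*\neq\pm v$ along both the circles with binormals $c$ and $-c$. For fixed independent $x,u$ and fixed $c$, the excluded headings $v$ lie on finitely many smooth curves of the sphere. Generic pairs are thus dense among the pairs in $\mathbb R^3$ with $|x|>4$.

**Lemma 10.** *Let $(A,B)$ be generic and joined by a two-arc trajectory with radii $(r,1)$, $r\ge1$, and length $l_b$. Then every $L\ge l_b$ is attained by a feasible three-arc trajectory.*

*Proof.* The vector $x$ is the mean of $x\pm c\times(u-v)$. Replacing $c$ by $-c$ if necessary, we may assume $|x-c\times(u-v)|>4$.

By skewness, both given arcs have angles in $(0,2\pi)$. The first circle does not contain $\mathbf b$, since otherwise the two tangent circles would coincide. The given trajectory therefore arises from a root of (7). We keep the sign of this root fixed.

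For $\theta\in[0,2\pi]$, follow the unit circle to $(P(\theta),p(\theta))$, and continue to $B$ by the two arcs belonging to this root. The construction applies because $|P(\theta)-\mathbf b|\ge|x|-2>2$. By (8) and Lemma 9, the middle radius exceeds $1$. So the trajectory is feasible whenever its length is finite.

The length $\theta+l_\pm(P(\theta),p(\theta))$ is continuous with values in $(0,\infty]$. It equals $l_b$ at $\theta=0$ and $l_b+2\pi$ at $\theta=2\pi$, and so it takes all values in between. For $L>l_b+2\pi$, precede the given trajectory by a full circle of radius $(L-l_b)/2\pi$. ∎

### 5.3 The set of lengths attained by three arcs

**Theorem 1.** *Let $n\ge3$ and $|x|\ge4$. For all headings $u,v$ and every $L\ge l_m$, there is a feasible three-arc trajectory of length $L$ from $A$ to $B$.*

*Proof.* Suppose first that $|x|>4$. Then $L\ge m(x,u,v)$ by Lemma 7. In a three-dimensional subspace of $\mathbb R^n$ containing $x,u,v$, choose generic $(x_j,u_j,v_j)\to(x,u,v)$. Put $L_j=\max\{L,m(x_j,u_j,v_j)\}$. Upper semicontinuity gives $L_j\to L$. By Lemmas 8 and 10, feasible three-arc trajectories attain $(x_j,u_j,v_j,L_j)$. Lemma 1 gives the required limit.

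If $|x|=4$, dilate $x$ and $L$ by the factor $1+1/j$. Such a dilation preserves feasibility, so the dilated length is at least the new minimum length. Apply the first case and Lemma 1. ∎

**Theorem 2.** *For any oriented points $A,B$ in $\mathbb R^n$, $n\ge3$, every $L\ge|x|+4\pi$ is attained by a feasible $CSC$ trajectory with equal radii.*

*Proof.* For $r\ge1$, maximise over unit vectors $w$ the function
$$F_r(w)=w\cdot x-rf(\alpha)-rf(\beta),\qquad\alpha=\angle(u,w),\quad\beta=\angle(v,w).$$
At $w=-u$, the term $-rf(\alpha)$ increases with slope $2r$ in every direction, while the other terms are differentiable or behave likewise. So the maximiser is not $-u$, and similarly it is not $-v$. Elsewhere $F_r$ is $C^2$.

At the maximiser, define $e_1,e_3$ by the formulas for $u,v$ in Section 4.2. Vanishing of the gradient reads
$$x=-r\big(\sin\alpha\,w+(1-\cos\alpha)e_1\big)+dw-r\big(\sin\beta\,w+(1-\cos\beta)e_3\big),$$
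where $d=w\cdot x+r\sin\alpha+r\sin\beta$. The outer terms are the chords of arcs of radius $r$ and angles $2\pi-\alpha$ and $2\pi-\beta$, which turn $u$ to $w$ and $w$ to $v$.

The spherical Hessian of $f(\alpha)$ has eigenvalues $\sin\alpha$ and $\sin\alpha-\tan(\alpha/2)$. Along any great circle through the maximiser we therefore have $0\ge F_r''\ge-d$. Hence $d\ge0$, and we have a $CSC$ trajectory of length $4\pi r+\max F_r$. This length is continuous in $r$, is at most $4\pi+|x|$ at $r=1$, and is at least $2\pi r-|x|$. It thus takes the value $L$. ∎

Together, these theorems show that three arcs attain all reachable data outside the bounded set $\{|x|<4,\ L<|x|+4\pi\}$.

## 6. Trajectories between nearby oriented points

### 6.1 Lengths that no finite number of arcs attains

**Theorem 3.** *Let $n\ge3$ and $0<R<4$. There are oriented points at distance $R$ such that no feasible trajectory with finitely many arcs has length $l_m$.*

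*Proof.* Take $v=u$ and $x=\varepsilon u+\sqrt{R^2-\varepsilon^2}\,e$, where $e\perp u$ is a unit vector and $\varepsilon>0$ is small. Since $n\ge3$, the second term is a sum of two vectors of length $2$ orthogonal to $u$. A segment followed by two unit semicircles therefore gives $l_m\le2\pi+\varepsilon$.

We claim that, for small $\varepsilon$, no feasible planar trajectory is this short. Otherwise Lemma 1 gives a feasible planar trajectory with $x=Re$ and $0<L\le2\pi$. Along it, $u\cdot T(s)\ge\cos\min(s,L-s)$, so
$$0=u\cdot x\ge2\sin(L/2).$$
This forces $L=2\pi$ and $T(\pi)=-u$, so the trajectory consists of two unit semicircles. In a plane this requires $R\in\{0,4\}$, which proves the claim.

Suppose that a shortest trajectory has finitely many arcs. If it were of type II, analyticity would make it planar. So it is a non-planar trajectory of type I. Being shortest, it contains no full circle, and by Lemma 5 it is $CSC$. Let $w$ be its middle heading. If $w\ne\pm u$, it is planar. If $w=u$, then $x\parallel u$. If $w=-u$, then (1) gives $u\cdot x\le0$. Each case is a contradiction. ∎

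### 6.2 A lower bound on the extra curvature

In the rest of this section, $C$ denotes positive absolute constants that may change from line to line.

**Lemma 11.** *There is an absolute constant $c_*>0$ with $K_N\ge1+c_*/N^2$.*

*Proof.* The helix with tangent $(\cos\sqrt2s,\sin\sqrt2s,1)/\sqrt2$ and length $L=\sqrt2\pi$ is feasible. Let $T$ be the tangent of an $N$-arc trajectory with the same data and $\kappa\le K\le2$. Then $T$ extends $L$-periodically. Write $T=\bar T+Z_1+Z_2$, where $\bar T=x/L$ is the mean, $Z_1$ is the first harmonic and $Z_2$ is the rest. Denote averages by $\langle\cdot\rangle$, and put $\eta^2=\langle|Z_2'|^2\rangle$.

As in the proof of Wirtinger's inequality, Parseval's identity and $\langle|T-\bar T|^2\rangle=1-|\bar T|^2=1/2$ give
$$K^2-1\ge\langle|T'|^2\rangle-1\ge\tfrac34\eta^2.\tag{9}$$
Also $|Z_2|\le C\eta$, so $|\bar T+Z_1|^2=1+O(\eta)$. The first harmonic of the left side is $2\bar T\cdot Z_1$, which is therefore $O(\eta)$. Thus $y=\bar T\cdot T$ satisfies $y=\frac12+O(\eta)$ and $\int y'^2\le C\eta^2$.

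If $\eta$ exceeds a small absolute constant, (9) proves the lemma. Otherwise $y\ge1/4$. On an arc of curvature $k_i$ and length $h_i$ we have $y''=-k_i^2y\le-k_i^2/4$, so this arc contributes at least $k_i^4h_i^3/192$ to $\int y'^2$. By (9), $\sum k_i^2h_i\ge L$. Hölder's inequality gives
$$\sum k_i^4h_i^3\ge\frac1{N^2}\Big(\sum k_i^{4/3}h_i\Big)^3\ge\frac{L^3}{K^2N^2}.$$
Hence $\eta^2\ge1/(CN^2)$, and (9) completes the proof. ∎

### 6.3 A matching upper bound

In the next three lemmas we rescale to $L=1$. The first bounds the total torsion of a minimax trajectory, by the classical method of reflecting a piece of a minimiser.

**Lemma 12.** *A non-planar minimax trajectory of type II and length $1$ satisfies $\int_0^1|T''|\le k(k+3\pi)$.*

*Proof.* Identify the three-dimensional subspace with $\mathbb R^3$. By (2) it contains the direction $\lambda$, and
$$(gT')'+qT=k^2\lambda,\qquad q=k^2(g+\lambda\cdot T).\tag{10}$$
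Thus $J=g\det(\lambda,T,T')$ is constant, and $\det(T,T',T'')=k^2J/g^2$. Non-planarity gives $J\ne0$. So the spherical curve $T$ has geodesic curvature of constant sign, it avoids $\pm\lambda$, and its longitude $\Phi$ about $\lambda$ has nowhere vanishing derivative.

We claim that $\Phi$ changes by at most $2\pi$. Suppose it has changed by $2\pi$ at some $s_2<1$. The component of $T$ orthogonal to $\lambda$ and $T(0)$ solves $(gy')'+qy=0$, and it vanishes at $0$, at $s_2$ and at some $s_1$ between them. Define
$$\mu(s)=\min\Big\{\int_0^s(gy'^2-qy^2):\ y\in H_0^1(0,s),\ \int_0^sy=0,\ \int_0^sy^2=1\Big\}.$$
Some nontrivial combination of the restrictions of that component to $[0,s_1]$ and $[s_1,s_2]$ has mean zero, and the quadratic form vanishes on it. So $\mu(s_2)\le0$. Since $\mu$ is continuous and is positive for small $s$, it vanishes at some $s_*\in(0,1)$.

The minimiser for $\mu(s_*)$ solves $(gy')'+qy=\text{const}$. With the constant free, these solutions form a three-dimensional space. By (10), the three coordinates of $T$ are a basis of it. Hence some $c\ne0$ is orthogonal to $T(0)$, $T(s_*)$ and $\int_0^{s_*}T$.

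Reflect $T$ in $c^\perp$ on $[0,s_*]$. This preserves the data and $\kappa$, so it gives another minimax trajectory. That trajectory has nonzero torsion on $(s_*,1)$, so it is of type II and analytic. It agrees with the original on $(s_*,1)$, and hence everywhere. Then $c\cdot T=0$ on $[0,s_*]$, contrary to $J\ne0$. The claim follows.

Let $\vartheta$ be the colatitude of $T$ and $\psi$ the angle from the meridian to $T'$. As $\Phi'\ne0$, the angle $\psi$ stays in an interval of length $\pi$. The total geodesic curvature of $T$ is therefore
$$\Big|\int_0^1(\psi'+\cos\vartheta\,\Phi')\Big|\le3\pi.$$
So the part of $T''$ tangent to the sphere has integrated norm at most $3\pi k$. The normal part has norm $k^2$. ∎

The next lemma replaces such a trajectory by arcs while keeping its data exactly. The estimate has to be uniform for nearly straight trajectories, and this dictates the norm used in the proof.

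**Lemma 13.** *Let $T:[0,1]\to S^2$ be $C^2$, with $|T'|\equiv k>0$ and $\int_0^1|T''|\le Mk$, where $M=4+7\pi$. There is an absolute $N_0$ such that, for $N\ge N_0$, some $N$-arc trajectory with the same data has $\kappa\le(1+C/N^2)k$.*

*Proof.* Note that $|T''|\ge k^2$, so $k\le M$. For $c\in\mathbb R^3$ put $\|c\|=|c\times u|+k|c|$. Then $|c\times T|\le\|c\|$ on $[0,1]$. Let $\chi(s)=s(1-s)$.

*Step 1: a coercivity estimate.* Divide $[1/4,3/4]$ into $\lceil2M\rceil$ intervals of equal length $h$. On one of them, $I$, we have $\int_I|T''|\le k/2$, and so $kh\le1/2$. Let $s_0$ be its midpoint. The affine Taylor polynomial of $c\times T$ at $s_0$ has squared $L^2(I)$ norm
$$h|c\times T(s_0)|^2+\frac{h^3}{12}|c\times T'(s_0)|^2\ \ge\ \frac h2|c\times T(s_0)|^2+\frac{h^3}{12}k^2|c|^2 .$$
Here we used $k^2|c\times T|^2+|c\times T'|^2\ge k^2|c|^2$. The remainder is at most $\frac12k|c||s-s_0|$, so its norm is at most half that of the polynomial. Since $\|c\|\le|c\times T(s_0)|+2k|c|$, there is an absolute $c_0>0$ with
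$$\int_0^1\chi\,|c\times T|^2\ge2c_0\|c\|^2.\tag{11}$$

*Step 2: a family of corrections.* For $\|c\|\le k$, so that $|c|\le1$, put
$$G(p,t)=\frac{p+tc}{|p+tc|},\qquad T_c=G(T,\chi).$$
Then $T_c$ has the end values $u,v$. For $|p|=1$ and $0\le t\le1/4$, the point $G$ moves in $t$ along a great circle with speed $|c\times p|/|p+tc|^2$. Hence $|G_t|+|G_{tt}|\le C|c\times p|$. Also $|G_{pt}|\le C|c|$ and $|G_p|+|G_{pp}|\le C$. The chain rule gives
$$|T_c'|\le k+C\|c\|,\qquad|T_c''|\le C(|T''|+k).\tag{12}$$
Moreover, $c\cdot G_t=|c\times p|^2/|p+tc|^3\ge\frac12|c\times p|^2$. With (11), this gives
$$c\cdot\int_0^1(T_c-T)\ge c_0\|c\|^2.\tag{13}$$

*Step 3: replacement by arcs.* Divide $[0,1]$ into $N$ intervals $I_i$ on which $1+|T''|/k$ has equal integrals. Then $|I_i|\le C/N$ and $\int_{I_i}|T_c''|\le Ck/N$. On each $I_i$, replace $T_c$ by the shortest constant-speed great-circle path with the same endpoints. For large $N$ the result $U_c$ is well defined and continuous in $c$. It is the tangent of an $N$-arc trajectory, and by (12),
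$$|U_c'|\le k+C\|c\|.\tag{14}$$

The difference $E=U_c-T_c$ vanishes at the ends of each $I_i$. Since $|U_c''|\le Ck^2$ on $I_i$, we get $|E|\le|I_i|\int_{I_i}|E''|\le Ck/N^2$. Further, $E$ is orthogonal to $(U_c+T_c)/2$, which is within $Ck$ of $u$. So $|u\cdot E|\le Ck|E|$, and therefore $|c\cdot E|\le C\|c\|k/N^2$.

*Step 4: exact matching.* Let $\Psi(c)=\int_0^1U_c-x$. By (13) and Step 3,
$$c\cdot\Psi(c)\ge c_0\|c\|^2-C\|c\|k/N^2 .$$
This is positive when $\|c\|=\varrho:=C_1k/N^2$, for a suitable absolute $C_1$. For large $N$ we have $\varrho\le k$. If $\Psi$ had no zero in the ball $\|c\|\le\varrho$, Brouwer's theorem would give a fixed point of $-\varrho\Psi/\|\Psi\|$. At that point $\|c\|=\varrho$ and $c\cdot\Psi<0$, a contradiction. At a zero of $\Psi$, the tangent $U_c$ has the required data, and (14) is the required bound. ∎

The last lemma covers small values of $N$.

**Lemma 14.** $K_3\le40$.

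*Proof.* Consider a trajectory with $L=1$, tangent $T$ and $\kappa\le k$, where $k>0$. If $k>1/2$, use the turn radius $r=1/\max\{k,4+4\pi\}$. The data are reachable with this radius, and either $|x|\ge4r$ or $1\ge|x|+4\pi r$. Theorem 1 or Theorem 2 gives three arcs of curvature at most $1/r\le40k$.

Now let $k\le1/2$, and put $r=1/(40k)$ and $e=x/|x|$. All tangents lie within angle $k/2$ of $T(1/2)$. So $|x|\ge1-k^2/8$, and $u,v$ lie in the spherical cap $D$ of radius $k$ about $e$. Choose a continuous unit field $\nu(w)\perp w$ on $D$. For $(w,\varphi)\in D\times[0,2k]$, put $p_\pm=\cos\varphi\,w\pm\sin\varphi\,\nu(w)$.

Take the short arcs of radius $r$ that turn $u$ to $p_+$ and $p_-$ to $v$. Their angles $\alpha,\beta$ are at most $4k$, their lengths are at most $1/10$, and their tangents are within angle $3k$ of $e$. Let $z$ be $x$ minus their chords. Then $e\cdot z\ge3/4$, and the part of $z$ orthogonal to $e$ has norm at most $3k/5$. Hence $z/|z|\in D$. Put
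$$l=r(\alpha+\beta)+|z|\varphi/\sin\varphi .$$

Map $(w,\varphi)$ to $(z/|z|,\ \varphi+1-l)$, with the second entry truncated to $[0,2k]$. By Brouwer's theorem this map has a fixed point. There, an arc with chord $z$ turns $p_+$ to $p_-$ with curvature $2\sin\varphi/|z|\le6k$. This completes a three-arc trajectory of length $l$, and it remains to show $l=1$.

If $0<\varphi<2k$, this is immediate. If $\varphi=2k$, then $l\le1$, whereas $l\ge|x|+|z|\varphi^2/6\ge|x|+k^2/2>1$. So this case does not occur. If $\varphi=0$, then $l\ge1$, and $l=w\cdot x+rf(\alpha)+rf(\beta)$. The given trajectory satisfies $\angle(T(s),w)\ge\alpha-s/r$ on $[0,r\alpha]$, and the analogous bound at its other end. Therefore
$$1-w\cdot x=\int_0^1(1-w\cdot T)\ge rf(\alpha)+rf(\beta),$$
which gives $l\le1$. ∎

**Theorem 4.** *There are absolute constants $c_*,C>0$ such that, for all $n\ge3$ and $N\ge3$,*
$$1+\frac{c_*}{N^2}\le K_N\le1+\frac C{N^2}.$$

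*Proof.* The lower bound is Lemma 11. Since $K_N\le K_3\le40$, it suffices to prove the upper bound for large $N$. By Theorems 1 and 2, we need only consider reachable data with $L<4+4\pi$. Take a minimax trajectory, which is feasible, and suppose it is not a segment.

A feasible trajectory of this length has room for at most two full turns. If the minimax trajectory is planar or of type I, Lemmas 3 and 5 therefore give a feasible trajectory with the same data and at most seven arcs. Otherwise it is non-planar and of type II. After rescaling to length $1$, its curvature is $k\le4+4\pi$. Lemma 12 gives $\int|T''|\le(4+7\pi)k$, and Lemma 13 completes the proof. ∎

**Remark 2.** By Theorem 4, data attained with some $\kappa<1$ are attained by a feasible trajectory with $O((1-\kappa)^{-1/2})$ arcs. Even among such data, the number of arcs needed is unbounded. To see this, dilate a shortest trajectory from Theorem 3 by factors decreasing to $1$ and apply Lemma 1.

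## 7. An illustrative example

Let $\mathbf a=0$, $u=(1,0,0)$, $\mathbf b=(3,4,1)$ and $v=(0,0,1)$. This pair is skew, and $|x|=\sqrt{26}>4$. A horizontal quarter circle of radius $3$, followed by a vertical unit quarter circle, joins it with length $2\pi$.

For $c=(0,0,-1)$ we have $|x-c\times(u-v)|=\sqrt{35}>4$. The first changeover point moves along $P(\theta)=(\sin\theta,\cos\theta-1,0)$. The middle arc remains horizontal, while the plane of the last quarter circle rotates about the axis of $B$. The tangent from $(3,4,0)$ to the middle circle must have length $1$, which gives the middle radius
$$r_2=\frac{17-S}{S-1},\qquad S=3\sin\theta+5\cos\theta .$$
As $\theta$ grows from $0$ until $S$ falls to $1$, we have $r_2\ge(17-\sqrt{34})/(\sqrt{34}-1)>2.3$, in agreement with Lemma 9. Meanwhile the length passes continuously from $2\pi$ to infinity.

## 8. Conclusion

For a Dubins vehicle in three or more dimensions, two changeover points give every reachable length once the endpoints are at least four turn radii apart. At every smaller positive distance, some headings admit a reachable length that no finite number of arcs attains. The exceptional data form a bounded set. The worst-case relative excess of curvature needed to attain them with $N\ge3$ arcs has the exact order $N^{-2}$.

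We have not optimised the constant $4\pi$ in Theorem 2, the bound $40$ in Lemma 14, or the constants in Theorem 4. The value of $K_3$, and an exact description of the nearby data that three arcs attain, are left open.
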